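\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sOT}{\sigma_{\mathrm{OT}}}
\newcommand{\st}{\sigma_{\mathrm{true}}}

\title{Sharp Consistency Thresholds for\\ Unfolding with a Wasserstein Loss}
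\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Optimal transport (OT) unfolding, introduced by Craig, Faktor, and Nachman, corrects data for detector effects by reweighting $L$ simulated events, each passed $M$ times through a simulated detector, until they match the data in an $\varepsilon$-regularized Wasserstein distance. Its authors asked when the output converges to a solution of the continuum unfolding problem. We answer this question with necessary and sufficient conditions, in every dimension and for every Wasserstein exponent.

The method converges for all noise models and data if and only if $M\gg\min\{\log L,1/\varepsilon\}$, and we identify the problem that it solves at this threshold. When the data are $n$ samples from the model and the densities are bounded above and below, the threshold drops: the method converges on all such problems, for all vanishing regularizations, if and only if $M\gg\log(2+L/n)$. Its error then decays like $M^{-1/2}$, up to a logarithm and the errors due to sampling and regularization, and this power is optimal. Adding simulated events can therefore destroy consistency, even when the prior equals the truth. Finally, if $L\to\infty$ and then $\varepsilon\to0$, the Wasserstein geometry drops out entirely. The limit is one Richardson--Lucy step when $M=1$, and it approaches the maximum likelihood estimator as $M\to\infty$.
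\end{abstract}

\section{Introduction}

\emph{Unfolding} is the task of recovering the distribution of a signal from measurements that a detector has distorted. A signal $x\in\X$ produces a measurement with law $\rho_x\in\cP(\R^d)$, so signals with law $\sigma$ produce measurements with law $\nu_\sigma=\int\rho_x\,d\sigma(x)$. Given measured data $\nu$, particle physicists usually estimate $\sigma$ by likelihood methods, using the Richardson--Lucy (RL) iteration \cite{Ri72,Lu74}. Craig, Faktor, and Nachman \cite{CFN} proposed to solve instead
\begin{equation}\label{cont}
\min_{\sigma\in\cP(\X)}W_p^p(\nu_\sigma,\nu),\qquad p\ge1 .
\end{equation}
The attraction of this loss is that it can be evaluated on raw samples, without binning.

This matters because $\rho$ is available only through a simulator. One draws independent \emph{events} $x_1,\dots,x_L$ from a prior $\pi$. For each event one draws a vector $z_k=(z_{k1},\dots,z_{kM})$ of independent \emph{replicates} from $\rho_{x_k}$. For a probability vector $w\in\R^L$, set
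\[
\rho^k=\frac1M\sum_{j=1}^M\delta_{z_{kj}},\qquad \mu_w=\sum_{k=1}^Lw_k\rho^k,\qquad \Ent(w)=\sum_{k=1}^Lw_k\log(Lw_k).
\]
Given a discretization $\nu_n$ of the data and $\varepsilon\ge0$, \emph{OT unfolding} returns $\sOT=\sum_k\hat w_k\delta_{x_k}$, where $\hat w$ minimizes
\begin{equation}\label{disc}
F(w)=W_{p,\varepsilon}^p(\mu_w,\nu_n)+2\varepsilon\,\Ent(w),
\end{equation}
and
\[
W^p_{p,\varepsilon}(\mu,\nu)=\min_{\Gamma\in\Pi(\mu,\nu)}\int|z-y|^p\,d\Gamma+\varepsilon\,\KL(\Gamma|\mu\otimes\nu).
\]
This is the discrete problem of \cite[\S3.1, \S4.1.3]{CFN}, whose two marginal entropy terms both equal $\Ent(w)$. For $\varepsilon>0$ the minimizer is unique. For $\varepsilon=0$ we allow any measurable rule that selects a minimizer from the inputs $(z_k)_k$ and $\nu_n$.

In \cite[\S1.3]{CFN} it is left open when minimizers of \eqref{disc} converge to minimizers of \eqref{cont}. It is not enough to let $L,M,n\to\infty$ and $\varepsilon\to0$. There is a free weight for every event, and the weights are chosen after the simulation noise has been drawn. The optimizer can therefore favor events whose replicates happen to resemble the data. The goal of the present work is to determine when this effect is negligible, and what the method computes when it is not.

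\subsection{Relation to Previous Work}

Existence and uniqueness for \eqref{cont}, and a convergent algorithm for \eqref{disc}, are due to \cite{CFN}. Consistency of minimum Wasserstein estimators goes back to Bassetti, Bodini, and Regazzini \cite{BBR06} and Bernton et al.\ \cite{BJGR19}. Their theorems concern an exact model or a loss averaged over the simulation noise, so the selection effect studied here does not arise.

The closest results concern $M=1$ and $\varepsilon=0$. There the optimal weights are nearest neighbor weights, as shown by Reygner and Touboul \cite{RT22} and studied further by Lang, Zhang, and Liu \cite{LZL26} in the setting of covariate shift. For $M\ge2$, one weight is shared by $M$ scattered points, and this formula is lost. Coste and Goldman \cite{CG26} estimate the Wasserstein error of a weighted sample whose weights are prescribed rather than optimized. We know of no earlier consistency threshold for \eqref{disc}.

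Several ideas in our proofs come from elsewhere. The principle that $e^{\kappa M}$ trials realize the large deviations of rate below $\kappa$ underlies the random energy model \cite{De81}, volume thresholds for random polytopes \cite{DFM92}, and the sample size of importance sampling \cite{CD18}. The link between entropic transport and maximum likelihood is due to Rigollet and Weed \cite{RW18}. We also use block approximation \cite{CDPS17}, dyadic transport bounds \cite{FG15}, localized Rademacher averages \cite{BBM05}, and a constraint sampling argument for linear programs \cite{FV04}.

\subsection{Main Results}

Throughout, $\X$ is a compact metric space, $\pi$ has full support, and the following holds.

\begin{assump}[CTY]
The map $x\mapsto\rho_x\in\cP_p(\R^d)$ is continuous in $W_p$.
\end{assump}

We write $\mu(f)=\int f\,d\mu$. In asymptotic statements, $L$, $M$, and $\varepsilon$ depend on $n$, and $n,L\to\infty$. Let $\mathscr A$ be the set of minimizers of \eqref{cont}. We call OT unfolding \emph{consistent} if the distance from $\sOT$ to $\mathscr A$, in a metric for narrow convergence, tends to zero in probability.

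We first consider data produced by the noise model.

\begin{assump}[DEN]
Each $\rho_x$ is a density on $\Y=[0,1]^d$ with values in $[\Lambda^{-1},\Lambda]$.
\end{assump}

\begin{assump}[SPC]
We have $\nu=\nu_{\st}$ for some $\st\le\Lambda\pi$. The measure $\nu_n$ is the empirical measure of $n$ independent samples $y_1,\dots,y_n$ from $\nu$, independent of the simulation.
\end{assump}

Here $\mathscr A=\{\sigma:\nu_\sigma=\nu\}$. If $\sigma\mapsto\nu_\sigma$ is injective, consistency means $\sOT\to\st$. Let $\omega_m=(\E W_p^p(\nu_m,\nu))^{1/p}$ be the usual error of $m$ samples, which decays polynomially in $m$ \cite{FG15}. Set
\[
\cH=\log(2M)+\log(1+L/n),\qquad L'=\lceil L/(2\Lambda)\rceil .
\]

\begin{theorem}\label{thm:rate}
Suppose (DEN) and (SPC) hold. There is $C=C(d,p,\Lambda)$ such that, for all $L,M,n\ge1$, all $\varepsilon\ge0$, and every $1$-Lipschitz $f$,
\begin{equation}\label{rate}
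\E\,|\nu_{\sOT}(f)-\nu(f)|\le C\Big(\sqrt{\cH/M}+\varepsilon^{1/p}+\omega_n+\omega_{L'}\Big).
\end{equation}
Conversely, for all $L,M,n,\varepsilon$ there are a problem with $\Lambda=2$ and an $f$ for which the left side is at least $c(d,p)/\sqrt{M\cH}$.
\end{theorem}

The condition for the right side of \eqref{rate} to vanish is sharp.

\begin{theorem}\label{thm:threshold}
Fix $d\ge1$, $p\ge1$, and sequences $L,M$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $M/\log(2+L/n)\to\infty$.
\item For every sequence $\varepsilon\to0$, OT unfolding is consistent on every problem satisfying (DEN) and (SPC).
\item For $\varepsilon=0$, OT unfolding is consistent on every problem satisfying (DEN) and (SPC).
\end{enumerate}
\end{theorem}

When $L=O(n)$, any $M\to\infty$ suffices, however slowly it grows, and no bounded $M$ does. When $L$ is too large the failure is severe. In Proposition \ref{prop:overfit}, $M\to\infty$ and the prior equals the truth, yet the method almost entirely erases a component carrying half of the true mass.

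We next allow arbitrary data, given by a deterministic sequence $\nu_n\to\nu$ in $W_p$. For $\gamma\in\cP(\X\times\R^d)$, write $\gamma^\X,\gamma^\Y$ for the marginals and $\gamma_x$ for the conditional laws, and set $h_\gamma(x)=\KL(\gamma_x|\rho_x)$. For $\kappa,\lambda\in[0,\infty]$, with the convention $\infty\cdot0=0$, define
\begin{equation}\label{energy}
\cE_{\kappa,\lambda}(\gamma)=
\begin{cases}
W_p^p(\gamma^\Y,\nu)+2\lambda\,\gamma^\X(h_\gamma)&\text{if }h_\gamma\le\kappa\quad\gamma^\X\text{-a.e.},\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
In this problem the optimizer may alter the detector itself, with an entropy budget $\kappa$ and at a price $2\lambda$.

\begin{theorem}\label{thm:phase}
Suppose that $\nu_n\to\nu$ in $W_p$, $M\to\infty$, $\varepsilon\to0$, and
\[
\frac{\log L}{M}\to\kappa,\qquad\varepsilon M\to\lambda,\qquad(\kappa,\lambda)\ne(\infty,0).
\]
Then, in probability, $F(\hat w)\to\min\cE_{\kappa,\lambda}$, and the distance from $\sOT$ to $\{\gamma^\X:\gamma\text{ minimizes }\cE_{\kappa,\lambda}\}$ tends to zero.
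\end{theorem}

Together with a counterexample, this answers the question of \cite{CFN}.

\begin{corollary}\label{cor:iff}
Fix sequences $L$, $M$, and $\varepsilon\to0$. OT unfolding is consistent for every noise model, every prior, and all data $\nu_n\to\nu$ in $W_p$ if and only if
\[
M/\min\{\log L,1/\varepsilon\}\to\infty .
\]
\end{corollary}

Our last result describes an iterated limit that leads to the excluded corner $(\kappa,\lambda)=(\infty,0)$.

\begin{assump}[POS]
Each $\rho_x$ has a density $\rho(x,y)$ on $\Y=[0,1]^d$, and $\rho$ is continuous and positive on $\X\times\Y$.
\end{assump}

Under (POS), let $\nu_\sigma(y)$ denote the density of $\nu_\sigma$, and define
\begin{align*}
\mathcal S(\sigma,\nu)&=\min_{\gamma\in\Pi(\sigma,\nu)}\big\{-\gamma(\log\rho)+\KL(\gamma|\sigma\otimes\nu)\big\},\\
J_M(\sigma,\nu)&=\mathcal S(\sigma,\nu)+M^{-1}\KL(\sigma|\pi).
\end{align*}

\begin{theorem}\label{thm:mle}
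Suppose (POS) holds and $\nu_n\to\nu$ in $\cP(\Y)$. For fixed $M$ and $\varepsilon>0$, $\sOT$ converges in probability to a deterministic measure $\sigma_{M,\varepsilon}$. As $\varepsilon\to0$, this measure converges to the unique minimizer $\sigma_M$ of $J_M(\cdot,\nu)$, which does not depend on $p$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\sigma_1$ is one RL step from the prior: $\sigma_1(dx)=\pi(dx)\int\frac{\rho(x,y)}{\nu_\pi(y)}\,d\nu(y)$.
\item Every limit point of $\sigma_M$ as $M\to\infty$ maximizes the log-likelihood $\int\log\nu_\sigma(y)\,d\nu(y)$.
\end{enumerate}
\end{theorem}

The limit in (ii) need not solve \eqref{cont}. For $\nu=\delta_y$, it selects signals that maximize $\rho(x,y)$, whereas \eqref{cont} selects signals that minimize $\int|z-y|^pd\rho_x(z)$. Figure \ref{fig} summarizes the limits.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.25}
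\begin{tabular}{|l|l|l|}
\hline
Regime&Limiting loss&Reference\\ \hline
$M\gg\min\{\log L,1/\varepsilon\}$&$W_p^p(\nu_\sigma,\nu)$&Cor.\ \ref{cor:iff}\\ \hline
$\log L\sim\kappa M$, \ $\varepsilon M\to\lambda$&$\cE_{\kappa,\lambda}$&Thm.\ \ref{thm:phase}\\ \hline
$\log L\gg M$, \ $\varepsilon M\to\lambda\in(0,\infty)$&$\min_\mu\{W_p^p(\mu,\nu)+2\lambda\KL(\mu|\nu_\sigma)\}$&Rem.\ \ref{rem:unbalanced}\\ \hline
$L\to\infty$, then $\varepsilon\to0$, then $M\to\infty$&$-\int\log\nu_\sigma\,d\nu$&Thm.\ \ref{thm:mle}\\ \hline
\end{tabular}
\caption{The continuum problems solved by OT unfolding.}\label{fig}
\end{figure}

\begin{remark}
The main diagnostic in the experiments of \cite{CFN} is the fitted residual $W_2(\mu_{\hat w},\nu_n)$. Under (DEN) and (SPC), estimate \eqref{fit} below shows that this residual vanishes as $L,n\to\infty$ and $\varepsilon\to0$, whatever $M$ is. It therefore cannot detect the failures in Theorem \ref{thm:threshold}.
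\end{remark}

\subsection{Future work}

Theorem \ref{thm:threshold} treats all vanishing regularizations at once. Below its threshold, with $M\to\infty$, consistency fails for very small $\varepsilon$ and holds when $\varepsilon M\to\infty$. We have not located the transition between these cases under (SPC). It would also be useful to treat noncompact $\X$ and to remove the lower density bound in (DEN).

\subsection{Outline}

In \S\ref{sec:consistency} we prove Theorems \ref{thm:rate} and \ref{thm:threshold}. In \S\ref{sec:phase} we prove Theorem \ref{thm:phase} and Corollary \ref{cor:iff}, and in \S\ref{sec:mle} we prove Theorem \ref{thm:mle}.

\section{Consistency of OT Unfolding}\label{sec:consistency}

In this section (DEN) and (SPC) hold. We discard a null set and take $\Y=[0,1)^d$. Unless stated otherwise, constants depend only on $d,p,\Lambda$. Gibbs' inequality,
\begin{equation}\label{gibbs}
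\sum_kw_ka_k\le\Ent(w)+\log\frac1L\sum_ke^{a_k},
\end{equation}
shows that weights can exploit the simulation noise only if $\Ent(w)$ is large. The trivial bound is $\Ent(\hat w)\le\log L$. We improve it to $C\cH$ in two steps. First, any weights that fit the data closely must be spread over many events. Second, some weights do fit the data closely.

\subsection{The Wasserstein loss controls entropy}

For $s>0$, let $[y]$ be the cell containing $y$ in a grid of side $s$. Set $\chi_s=\sum_Q\nu_n(Q)^2$, where the sum is over the cells. Then
\begin{equation}\label{chi}
\E\chi_s\le\Lambda s^d+1/n .
\end{equation}

\begin{lemma}\label{lem:entropy}
Write $T(w)=W_p^p(\mu_w,\nu_n)$. For every probability vector $w$, every $s>0$, and every $G\subseteq\{1,\dots,L\}$,
\begin{align}
\Ent(w)&\le\log(LM\chi_s)+T(w)/s^p+C,\label{entA}\\
\sum_{k\in G}w_k&\le(3^dM|G|\chi_s)^{1/2}+T(w)/s^p,\label{entB}\\
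\tfrac12T(\hat w)+2\varepsilon\Ent(\hat w)&\le CT(w)+C\varepsilon+2\varepsilon\Ent(w).\label{entC}
\end{align}
\end{lemma}

\begin{proof}
Let $H$ denote Shannon entropy and $I$ mutual information. The sum $\sum_Q\exp(-\mathrm{dist}(z,Q)^p/2s^p)$ is bounded uniformly in $z$ and $s$. Comparing the conditional law of $[Y]$ with these weights gives, for any random pair $(Z,Y)$,
\begin{equation}\label{condent}
H([Y]\,|\,Z)\le C+\E|Y-Z|^p/(2s^p).
\end{equation}

Fix the simulation and the data. Draw $K\sim w$ and an independent uniform $J\in\{1,\dots,M\}$. Put $Z=z_{KJ}$, and couple $Y\sim\nu_n$ optimally with $Z$. Then
\[
-\log\chi_s\le H([Y])\le H(Z)+H([Y]|Z),\qquad H(Z)\le\log(LM)-\Ent(w).
\]
This proves \eqref{entA}. If $K\in G$ and $|Y-Z|\le s$, then $[Y]$ is one of at most $3^dM|G|$ cells. The Cauchy--Schwarz and Markov inequalities now give \eqref{entB}.

Inequality \eqref{entC} is trivial for $\varepsilon=0$. Otherwise take $s=\varepsilon^{1/p}$. For any coupling, the entropic term in $W^p_{p,\varepsilon}$ is $I(Z;Y)\ge H([Y])-H([Y]|Z)$. In the other direction, start from an optimal coupling and resample $Y'$ from $\nu_n$ conditioned on $[Y]$. Then $I(Z;Y')\le H([Y])$ and $|Y-Y'|\le\sqrt d\,s$. With \eqref{condent}, these facts give
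\[
\tfrac12T(w)-C\varepsilon\le W^p_{p,\varepsilon}(\mu_w,\nu_n)-\varepsilon H([Y])\le CT(w)+C\varepsilon .
\]
The term $H([Y])$ does not depend on $w$, so \eqref{entC} follows from $F(\hat w)\le F(w)$.
\end{proof}

\subsection{Interpolation of the data}

Let $V=\min_wT(w)$ and $N=\min\{n,L\}$. We show that $V\le CM^CN^{-p/d}$. In dimensions one and two this can be smaller than $\omega_n^p$, so the weights must adapt to the fluctuations of the data. We find them by duality.

Let $\cF$ be the class of functions whose oscillation on every dyadic cube $Q\subseteq\Y$ is at most $(\diam Q)^p$. It is separable in the uniform norm. It consists of the $1$-Lipschitz functions for the ultrametric that assigns to $y\ne y'$ the number $(\diam Q)^p$, where $Q$ is the smallest dyadic cube containing both points. This ultrametric dominates $|y-y'|^p$.

Call $f\in\cF$ \emph{admissible} if $\nu_n(f)\ge0$ and $\rho^k(f)\le0$ for all $k$. Kantorovich--Rubinstein duality, the finite dimensional minimax theorem, and the invariance of $\cF$ under adding constants give
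\begin{equation}\label{dual}
V\le\min_w\max_{f\in\cF}\big(\nu_n(f)-\mu_w(f)\big)=\max\{\nu_n(f):f\text{ admissible}\}.
\end{equation}

For $\eta\in(0,1)$, call a dyadic cube \emph{$\eta$-bad} if one of its children $Q'$ satisfies $|\nu_n(Q')-\nu(Q')|>\eta\nu(Q')$. Every sufficiently small cube has an empty child and is therefore bad. Hence the maximal bad cubes form a finite partition $\mathcal Q_\eta$ of $\Y$. By maximality,
\begin{equation}\label{balanced}
|\nu_n(Q)-\nu(Q)|\le\eta\nu(Q),\qquad Q\in\mathcal Q_\eta .
\end{equation}
Suppose that $\nu$ has density at least $\beta$ on a set $R$. By Chernoff's bound, a cube $Q\subseteq R$ is bad with probability at most $2^{d+1}\exp(-\eta^2n\beta|Q|2^{-d}/3)$. Summing over dyadic scales gives, for $q>0$,
\begin{equation}\label{badsum}
\E\sum_{Q\subseteq R,\ Q\ \eta\text{-bad}}(\diam Q)^q\,\nu(Q)\le C(d,q)\,\nu(R)\,(\eta^2n\beta)^{-q/d}.
\end{equation}

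\begin{lemma}\label{lem:data}
For each $\eta\in(0,1)$ there is a random variable $\Xi\ge0$ with $\E\Xi\le C(\eta^2n)^{-p/d}$ such that
\[
|\nu_n(f)-\nu(f)|\le\eta\,\nu(|f|)+\Xi\qquad\text{for all }f\in\cF .
\]
\end{lemma}

\begin{proof}
Let $f_Q$ be the $\nu$-average of $f$ over $Q\in\mathcal Q_\eta$, and set $\Xi=2\sum_{Q\in\mathcal Q_\eta}(\diam Q)^p\nu(Q)$. By \eqref{balanced}, the sum $\sum_Q\nu_n(Q)f_Q$ is within $\Xi$ of $\nu_n(f)$ and within $\eta\nu(|f|)$ of $\nu(f)$. Now apply \eqref{badsum}.
\end{proof}

Let $P_*=\int\rho_x^{\otimes M}d\st(x)$, and write $\bar f(z)=\frac1M\sum_jf(z_j)$ for $z\in\Y^M$. Accept event $k$ with probability $\Lambda^{-1}(d\st/d\pi)(x_k)$, continuing the simulation beyond $L$ if necessary. The vectors $z_k$ of the first $L'$ accepted events are independent with law $P_*$. Except with probability $e^{-L/8\Lambda}$, all of these events are among the original $L$.

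\begin{lemma}\label{lem:sim}
Fix $\eta\in(0,1)$. With probability at least $1-10/M-e^{-L/8\Lambda}$, every admissible $f$ satisfies
\[
P_*\big((\bar f)_+\big)\le M\big(\eta\,\nu(|f|)+C(\eta^2L)^{-p/d}\big).
\]
\end{lemma}

\begin{proof}
Admissible functions satisfy $|f|\le d^{p/2}$, so we may assume $\eta^2L'\ge1$. Label the accepted events $1,\dots,L'$. Let $b=C(\eta^2L')^{-p/d}$ be the bound on $\E\Xi$ in Lemma \ref{lem:data} for $L'$ samples. Define
\[
\cF'=\{f\in\cF:\eta\nu(|f|)\le b\},\qquad
\Delta=\sup_{f\in\cF'}\Big(P_*((\bar f)_+)-\frac1{L'}\sum_{k\le L'}\bar f(z_k)_+\Big)\ge0 .
\]
Let $\zeta_k$ be independent random signs. We apply, in order, symmetrization and contraction, convexity of the supremum, and desymmetrization \cite[Lemma 6.3 and (4.20)]{LT91}:
\begin{align*}
\E\Delta&\le2\,\E\sup_{\cF'}\frac1{L'}\sum_k\zeta_k\bar f(z_k)\le2\,\E\sup_{\cF'}\frac1{L'}\sum_k\zeta_kf(z_{k1})\\
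&\le4\,\E\sup_{\cF'}\Big|\frac1{L'}\sum_kf(z_{k1})-\nu(f)\Big|+\frac{2b}{\eta\sqrt{L'}}\le10b .
\end{align*}
The last step uses Lemma \ref{lem:data}, since the $z_{k1}$ are independent samples from $\nu$. Thus $\Delta\le Mb$ with probability at least $1-10/M$. For admissible $f$, apply this bound to $f/\max\{1,\eta\nu(|f|)/b\}\in\cF'$, for which the empirical sum vanishes.
\end{proof}

\begin{proposition}\label{prop:interp}
With probability at least $1-11/M-e^{-L/8\Lambda}$, every admissible $f$ satisfies
\[
\nu_n(f)+\nu(|f|)\le r^p,\qquad\text{where }r^p:=CM^{2+4p/d}N^{-p/d}.
\]
On this event, $V\le r^p$.
\end{proposition}

\begin{proof}
Under $P_*$, condition on $x$ and on all replicates but the first. Since $\rho_x\ge\Lambda^{-2}\nu$,
\[
P_*(|\bar f|)\ge\frac1{\Lambda^2M}\min_{c\in\R}\nu(|f-c|)\ge\frac{\nu(|f-\nu(f)|)}{2\Lambda^2M}.
\]
Also $P_*(|\bar f|)\ge|\nu(f)|$. Hence $P_*(|\bar f|)\ge\theta\nu(|f|)$ with $\theta=1/(3\Lambda^2M)$.

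Take $\eta=\theta/(6M)$. By Lemmas \ref{lem:sim} and \ref{lem:data} and Markov's inequality, the following hold for all admissible $f$ with the stated probability:
\begin{align*}
\nu(f)+\theta\nu(|f|)\le2P_*((\bar f)_+)&\le\tfrac\theta3\nu(|f|)+CM(\eta^2L)^{-p/d},\\
\nu_n(f)-\nu(f)&\le\tfrac\theta6\nu(|f|)+CM(\eta^2n)^{-p/d}.
\end{align*}
Adding them gives $\nu_n(f)+\frac\theta2\nu(|f|)\le CM^{1+4p/d}N^{-p/d}$. Both terms on the left are nonnegative, which proves the first claim. The second follows from \eqref{dual}.
\end{proof}

\subsection{Rate of convergence}

\begin{proposition}\label{prop:ent}
For every $\varepsilon\ge0$, we have $\Ent(\hat w)\le C\cH$ with probability at least $1-C/M$. Consequently, for every measurable $f$ with $|f|\le1$,
\begin{equation}\label{noise}
\E\sum_k\hat w_k\,|\rho^k(f)-\rho_{x_k}(f)|\le C\sqrt{\cH/M}.
\end{equation}
\end{proposition}

\begin{proof}
If $L\le M$, the first claim follows from $\Ent\le\log L$. Otherwise $e^{-L/8\Lambda}\le C/M$. By Proposition \ref{prop:interp} and \eqref{chi}, we then have $V\le r^p$ and $\chi_r\le CM^C/N$ with probability at least $1-C/M$. On this event, \eqref{entA} becomes
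\begin{equation}\label{entH}
\Ent(w)\le C\cH+T(w)/r^p\qquad\text{for all }w.
\end{equation}
A minimizer $w^\circ$ of $T$ therefore has $\Ent(w^\circ)\le C\cH$. We may assume $\Ent(\hat w)>\Ent(w^\circ)$. By \eqref{entC},
\[
\tfrac12T(\hat w)+2\varepsilon\big(\Ent(\hat w)-\Ent(w^\circ)\big)\le C(r^p+\varepsilon).
\]
If $\varepsilon\ge r^p$, this gives $\Ent(\hat w)\le\Ent(w^\circ)+C$. If $\varepsilon<r^p$, it gives $T(\hat w)\le Cr^p$, and \eqref{entH} applies.

Now let $S_k=\rho^k(f)-\rho_{x_k}(f)$. Hoeffding's inequality gives $\E e^{MS_k^2/4}\le3$, so $\frac1L\sum_ke^{MS_k^2/4}\le3M$ with probability at least $1-1/M$. By \eqref{gibbs}, $\sum_k\hat w_kS_k^2\le C\cH/M$ with probability at least $1-C/M$. Since $|S_k|\le2$, this implies \eqref{noise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $w$ be uniform on the first $L'$ accepted events, so that $\Ent(w)\le\log(2\Lambda)$. The measure $\mu_w$ is an average of $M$ empirical measures, each formed from $L'$ independent samples of $\nu$. By convexity, $\E W_p^p(\mu_w,\nu)\le\omega_{L'}^p$. Hence \eqref{entC} and the triangle inequality give
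\begin{equation}\label{fit}
\E W_p(\mu_{\hat w},\nu)\le C(\varepsilon^{1/p}+\omega_n+\omega_{L'}).
\end{equation}
Here the probability $e^{-L/8\Lambda}$ that $w$ is unavailable has been absorbed in $\omega_{L'}$, because $\omega_m\ge cm^{-1/d}$ for a bounded density. Since $\nu_{\sOT}=\sum_k\hat w_k\rho_{x_k}$, estimates \eqref{noise} and \eqref{fit} prove \eqref{rate}.

For the lower bound, take $\X=\{0,1\}$, $\pi$ uniform, and $\st=\delta_1$. Let $\phi(y)=2y^{(1)}-1$, where $y^{(1)}$ is the first coordinate. Give $\rho_0$ and $\rho_1$ the densities $1$ and $1+\tau\phi$, with $0<\tau\le\frac12$. The weights $\hat w$ depend only on the replicates and the data. Given these, the probability that $x_k=0$ is
\[
\Big(1+\prod_j\big(1+\tau\phi(z_{kj})\big)\Big)^{-1}\ge\tfrac12e^{-\tau M|\rho^k(\phi)|}.
\]
By Jensen's inequality,
\begin{equation}\label{blind}
\E\,\sOT(\{0\})\ge\tfrac12\exp\Big(-\tau M\,\E\sum_k\hat w_k|\rho^k(\phi)|\Big).
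\end{equation}
By \eqref{noise}, the expectation in the exponent is at most $\tau+C\sqrt{\cH/M}$. For $\tau=\frac14(M\cH)^{-1/2}$, the right side of \eqref{blind} is therefore bounded below. Finally, $f(y)=y^{(1)}$ satisfies $\nu(f)-\nu_{\sOT}(f)=\tau\sOT(\{0\})/6$.
\end{proof}

\subsection{Sharpness of the threshold}

When $L/n$ is exponentially large in $M$, the simulation contains many events whose replicates lie unusually close to data points. Such coincidences are most valuable where the data are sparse. The next example uses this to make one signal much more attractive to the optimizer than another.

\begin{proposition}\label{prop:overfit}
Suppose that $\varepsilon=0$, $M\to\infty$, and $\kappa_n:=M^{-1}\log(L/n)\to\kappa\in(0,\infty]$. For every $\delta\in(0,1)$ there is a problem satisfying (DEN) and (SPC), with $\X=\{0,1\}$, $\rho_0\ne\rho_1$, and $\pi=\st$ uniform, such that
\[
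\liminf_{n\to\infty}\PP\big(\sOT(\{1\})\le\delta\big)\ge1-\delta .
\]
\end{proposition}

\begin{proof}
In this proof, $c$, $C$, and $C_1\ge1$ depend only on $d,p$, while $C'$ may depend on the example. The constant $C_1$ is fixed in Step 3. We take $n$ large, and ``whp'' means with probability tending to one.

\smallskip\noindent\emph{Step 1: The example.}
Let $\ell\ge2$ and $0<a\le\frac14$. Let $B\ne\Y$ be a dyadic cube and $A=\Y\setminus B$. Let each $\rho_x$ be uniform on $A$ and uniform on $B$, with
\[
\rho_1(A)=ae^{-\ell},\qquad\rho_0(A)=2a-ae^{-\ell}.
\]
Then $\nu(A)=a$ and $\nu\le(1+2a)\rho_0$. Write $\nu_A\in[a,2a]$ and $\nu_B$ for the two values of the density of $\nu$. For a length $t>0$ and $R\in\{A,B\}$, put
\[
h_R=(n\nu_Rt^d)^{-1},\qquad u=\log h_A,\qquad v=(\log h_B)_+ .
\]
Informally, $u$ and $v$ are the entropy costs of forcing a replicate in $A$ or $B$ to land within $t$ of the data. Define $t=t_n$ by
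\begin{equation}\label{budget}
au+(1-a)v=\kappa_n-C_1a .
\end{equation}
Given $\ell$, we choose $a$ and $B$ as follows.
\begin{itemize}
\item If $\kappa=\infty$, take $a=\frac14$, and take $B$ so small that $\nu_B/\nu_A\ge e^\ell$. Then $v\to\infty$ and $u-v=\log(\nu_B/\nu_A)$.
\item If $\kappa<\infty$, take $a$ so small that $\kappa/a\ge C_1+\ell+40d$. Then take $B$ so small that $e^{\kappa/a}\nu_A/\nu_B\le a^{2+d/p}$. In this case $u=\kappa_n/a-C_1$, $h_B\le a^{2+d/p}$, and $v=0$.
\end{itemize}
In both cases,
\begin{equation}\label{params}
\ell\le u-v\le C',\qquad u\le\kappa_n/a,\qquad\kappa_n\ge32da,\qquad t^d\le1/(an).
\end{equation}
Steps 2--4 show that $V$ is at most of order $at^p$. Step 5 shows that so small a cost forces $\sOT(\{1\})$ to be small.

\smallskip\noindent\emph{Step 2: Spreading the data over cubes.}
Let $\Omega_n$ be the event that $|\nu_n(A)-a|\le n^{-1/4}$ and that no dyadic cube strictly containing $B$ is $a$-bad. It holds whp, and all expectations below are restricted to it. On $\Omega_n$, each cube of $\mathcal Q_a$ lies in $A$ or in $B$, and the maximal dyadic cubes of $A$ and $B$ satisfy \eqref{balanced} with $\eta=a$.

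For $i\ge0$, let $t_i=2^it$ and $h_{R,i}=2^{-id}h_R$. To each data point $y\in R$ we assign a cube $Q_i(y)$ containing $y$:
\begin{enumerate}[label=(\alph*)]
\item if $h_{R,i}\ge2$, the largest dyadic cube $Q\subseteq R$ with $\nu_n(Q)>h_{R,i}\nu(Q)$;
\item if $h_{R,i}<2$, the cube of $\mathcal Q_a$.
\end{enumerate}
For fixed $i$, these cubes are equal or disjoint. Let $i_*\ge1$ be the first index with $h_{A,i}<2$. At this index, case (b) applies in both regions.

Let $\mu_i$ be obtained from $\nu_n$ by spreading each atom $y$ uniformly over $Q_i(y)$. By maximality in case (a), and by \eqref{balanced} in case (b),
\begin{equation}\label{heights}
\mu_i\le2^dh_{R,i}\,\nu\ \text{ on $R$ in case (a)},\qquad\mu_i\le(1+a)\nu\ \text{ on $R$ in case (b)}.
\end{equation}

Put $e_i(y)=(\diam Q_i(y))^p$, and let $q\in\{1,2\}$. In case (a), a cube of side $s$ containing a given data point qualifies only if it contains more than $(s/t_i)^d$ data points. The number of other data points in it is binomial, with mean at most half this value. So it qualifies with probability at most $Ce^{-c(s/t_i)^d}$, and
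\[
\E\int_Re_i^q\,d\nu_n\le C\nu(R)\,t_i^{pq}.
\]
In case (b), \eqref{balanced} and \eqref{badsum} bound the same quantity by $C\nu(R)(h_{R,i}/a^2)^{pq/d}t_i^{pq}$. With the choices of Step 1, we obtain
\begin{equation}\label{moments}
\E\,\nu_n(e_0)\le Cat^p,\qquad\E\,\nu_n(e_i^2)\le C't_i^{2p}.
\end{equation}

\smallskip\noindent\emph{Step 3: Auxiliary tuples.}
Given the data, choose a random integer $m$ with mean $M\nu_n(A)$ by rounding this number up or down. Draw $Y$ from $\nu_n^{\otimes M}$ conditioned to have exactly $m$ coordinates in $A$. Each coordinate of $Y$ has law $\nu_n$. Obtain $Z^i$ from $Y$ by independently replacing each $Y_j$ with a uniform point of $Q_i(Y_j)$.

We have $m/M=a+o(1)$, and each conditioning event has probability at least $1/M$. So the law of $Z^i$ is at most $M\mu_i^{\otimes M}$. Each simulated vector $z_k$ has law
\[
P_*\ge\tfrac12\rho_0^{\otimes M}\ge\tfrac12(1+2a)^{-M}\nu^{\otimes M}.
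\]
Suppose $i<i_*$. By \eqref{heights}, $\mu_i\le2^{d-id}e^u\nu$ on $A$. In both cases of Step 1, $\mu_i\le e^{v+Ca}\nu$ on $B$. Hence the density of $Z^i$ with respect to $P_*$ is at most
\[
2^{-idm}\exp\big(mu+(M-m)v+CaM\big)\le2^{-iaM/2}\exp\big(M(\kappa_n-C_1a+Ca)\big).
\]
Here we used \eqref{budget} and $(m-aM)(u-v)=o(M)$. The last constant $C$ does not depend on $C_1$, and we fix $C_1=C+1$. For $i=i_*$ we use $\mu_{i_*}\le(1+a)\nu$ instead. The density of $Z^i$ is thus at most $D_i$, where
\begin{equation}\label{Di}
D_i=2^{-iaM/2}e^{-aM}L/n\quad(i<i_*),\qquad D_{i_*}=e^{4aM}.
\end{equation}

\smallskip\noindent\emph{Step 4: The optimal cost is small.}
Let $f$ attain the maximum in \eqref{dual}, and set $\xi_i=\frac1M\sum_j\inf_{Q_i(Y_j)}f$. Then $\xi_i\le\bar f(Z^i)$ and $\bar f(Y)\le\xi_i+\bar e_i(Y)$. Use the latter bound at the first $i\le i_*$ with $\xi_i\le0$, or at $i_*$ if there is none. This gives
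\[
\bar f(Y)\le\bar e_0(Y)+\sum_{i<i_*}\bar e_{i+1}(Y)\mathbf 1_{\{\xi_i>0\}}+(\xi_{i_*})_+ .
\]
Let $\mathbf P$ denote probability over the auxiliary tuples only. Averaging over these tuples yields
\begin{equation}\label{Vbound}
V\le\nu_n(f)\le\nu_n(e_0)+\sum_{i<i_*}\big(\nu_n(e_{i+1}^2)\,\mathbf P(\xi_i>0)\big)^{1/2}+D_{i_*}P_*((\bar f)_+).
\end{equation}

To bound the sum, condition on the data. Rejection sampling extracts from $z_1,\dots,z_L$ a number $K\sim\mathrm{Bin}(L,1/D_i)$ of independent copies of $Z^i$. The quantity $\xi_i$ is a linear function of the vector that counts the coordinates of $Z^i$ in each of the at most $n$ cubes $Q_i(y)$. Since $f$ is admissible, this linear function is nonpositive at all $K$ copies.

Homogeneous half-spaces in $\R^n$ have VC dimension $n$. Over a class of VC dimension $n$, the expected uniform error of the empirical frequencies of $K$ samples is at most $C\sqrt{n/K}$ \cite[Theorem 8.3.23]{Ve18}. This error is also at most one, and $\E(K+1)^{-1}\le D_i/L$. We conclude that
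\[
\E\big[\mathbf P(\xi_i>0)\,\big|\,\nu_n\big]\le C(nD_i/L)^{1/2}.
\]
By \eqref{moments}, \eqref{Di}, and the Cauchy--Schwarz inequality, the sum in \eqref{Vbound} has expectation at most
\[
C't^p\sum_{i\ge0}2^{ip}\big(2^{-iaM/2}e^{-aM}\big)^{1/4}=o(t^p).
\]

For the last term of \eqref{Vbound}, apply Lemma \ref{lem:sim} with $\eta=(n/L)^{1/4}$, and bound $\nu(|f|)$ by Proposition \ref{prop:interp}. Whp,
\[
P_*((\bar f)_+)\le C'M^Cn^{-p/d}e^{-\kappa_nM/(4d)}.
\]
By \eqref{params}, $n^{-p/d}=t^p(\nu_Ae^u)^{p/d}\le t^pe^{p\kappa_n/(ad)}$ and $D_{i_*}\le e^{\kappa_nM/(8d)}$. So the last term is also $o(t^p)$ whp. Markov's inequality and \eqref{moments} now give
\begin{equation}\label{Vsmall}
\PP\big(T(\hat w)\le Cat^p/\delta\big)\ge1-\delta-o(1).
\end{equation}

\smallskip\noindent\emph{Step 5: A small cost excludes the signal $x=1$.}
Let $\mathrm d(z)$ be the distance from $z$ to the nearest data point. Let $\ell_x=\log(a/\rho_x(A))$, so that $\ell_1=\ell$ and $-\log2\le\ell_0\le0$. Define
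\[
g_x(z)=(u+\ell_x)\mathbf 1_A(z)+v\mathbf 1_B(z)-\mathrm d(z)^p/t^p .
\]
For $R\in\{A,B\}$, whp,
\[
\frac1{nt^d}\int_Re^{-\mathrm d(z)^p/t^p}dz\le\frac1n\sum_{j=1}^nt^{-d}\int_Re^{-|z-y_j|^p/t^p}dz\le C\nu(R).
\]
Indeed, the summands are independent and bounded. Since $t\to0$, their common mean tends to $\nu(R)\int_{\R^d}e^{-|z|^p}dz$.

It follows that $\int_Ae^{g_x}d\rho_x\le Ca$. The integral over $B$ is at most $1$ if $\kappa<\infty$. It is at most $C$ if $\kappa=\infty$, in which case $a=\frac14$. In either case, $\rho_x(e^{g_x})\le e^{Ca}$ whp. With this value of $C$, let
\[
G=\{k:\rho^k(g_{x_k})>\kappa_n+(C+2)a\}.
\]
Given such data, Chernoff's bound shows that $|G|$ has mean at most $ne^{-2aM}$. Hence $|G|\le ne^{-aM}$ whp.

Apply \eqref{entB} with $s=Mn^{-1/d}$. By \eqref{chi}, $\chi_s\le M^{d+1}/n$ whp. So, on the event in \eqref{Vsmall} and outside an event of vanishing probability,
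\begin{equation}\label{negligible}
\sum_{k\in G}\hat w_k=o(1),\qquad\mu_{\hat w}(A)=a+o(1).
\end{equation}
The second statement holds because $W_p(\mu_{\hat w},\nu)=o(1)$ and $\nu(\partial A)=0$.

Write $\alpha_k=\rho^k(A)$ and $c_k=\rho^k(\mathrm d^p)/t^p$. For $k\notin G$, the definition of $G$ and \eqref{budget} give
\[
(\alpha_k-a)(u-v+\ell_{x_k})\le c_k+Ca-a\ell_{x_k}.
\]
By \eqref{params}, $u-v+\ell_{x_k}$ lies between $(u-v)/2$ and $2(u-v)$. Therefore
\[
(u-v)(\alpha_k-a)\le2c_k+Ca-\tfrac12a\ell\,\mathbf 1_{\{x_k=1\}}.
\]
Multiply by $\hat w_k$ and sum over $k\notin G$. The left side is $o(1)$ by \eqref{params} and \eqref{negligible}. Each replicate $z$ must be transported at least the distance $\mathrm d(z)$, so $\sum_k\hat w_kc_k\le T(\hat w)/t^p\le Ca/\delta$. We obtain
\[
\sOT(\{1\})\le\frac{C}{\delta\ell}+o(1).
\]
Since $C$ depends only on $d$ and $p$, we may choose $\ell\ge2C/\delta^2$ at the outset.
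\end{proof}

\begin{remark}
Since $0\le F-T\le3\varepsilon\log L$ when $L\ge n$, the bound \eqref{Vsmall} also holds for $0<\varepsilon\le at^p/\log L$. The proposition therefore extends to such $\varepsilon$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Assume (i). Then $\cH/M\to0$, so Theorem \ref{thm:rate} shows that $\nu_{\sOT}\to\nu$ narrowly in probability. As $\cP(\X)$ is compact and $\sigma\mapsto\nu_\sigma$ is continuous, (ii) follows. Clearly (ii) implies (iii).

If (i) fails, then along a subsequence either $M$ is bounded or the hypotheses of Proposition \ref{prop:overfit} hold. In the first case, \eqref{blind} with $\tau=\frac12$ gives $\E\sOT(\{0\})\ge\frac12e^{-M/2}$ for every $\varepsilon$, although $\mathscr A=\{\delta_1\}$. In the second case, apply the proposition with $\delta=\frac14$. Either way, (iii) fails.
\end{proof}

\section{Continuum Limits for General Data}\label{sec:phase}

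We now assume only (CTY) and $\nu_n\to\nu$ in $W_p$, and we write $\cE=\cE_{\kappa,\lambda}$. For every $\delta>0$ there is $C_\delta$ such that
\begin{equation}\label{block}
W_p^p(\mu,\nu_n)\le W^p_{p,\varepsilon}(\mu,\nu_n)\le\big(W_p(\mu,\nu_n)+\delta\big)^p+C_\delta\varepsilon
\end{equation}
for all $\mu$, $n$, and $\varepsilon$. To see this, resample as in Lemma \ref{lem:entropy}, using a finite partition made of small cells and the complement of a large ball. The latter cell contributes little, because $|y|^p$ is uniformly integrable under the measures $\nu_n$.

\subsection{Construction of competitors}

We need the following form of the lower bound in Sanov's theorem.

\begin{lemma}\label{lem:sanov}
Let $x\in\X$ and $\mu\in\cP_p(\R^d)$ satisfy $h=\KL(\mu|\rho_x)<\infty$. For $\delta>0$, set $q=\PP(W_p(\rho^1,\mu)\le\delta)$. Then $\liminf_{M\to\infty}M^{-1}\log q\ge-h$. If $h=0$, then $\liminf_{M\to\infty}q>0$.
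\end{lemma}

\begin{proof}
Fix $h'>h$. For $f\in C_b(\R^d)$, let $\mu_{x'}=e^f\rho_{x'}/\rho_{x'}(e^f)$. Truncate $\log(d\mu/d\rho_x)$ and approximate it $\rho_x$-a.e.\ by uniformly bounded continuous functions. By dominated convergence, this yields an $f$ such that
\[
W_p(\mu_{x'},\mu)<\delta,\qquad\KL(\mu_{x'}|\rho_{x'})<h'
\]
at $x'=x$. By (CTY), both inequalities persist on a neighborhood $U$ of $x$.

Let $x'\in U$, and draw $M$ samples from $\mu_{x'}$. With probability tending to one, their empirical measure is within $\delta$ of $\mu$, and their likelihood ratio against $\rho_{x'}^{\otimes M}$ is at most $e^{Mh'}$. A change of measure and Fatou's lemma give $\liminf e^{Mh'}q\ge\pi(U)>0$. If $h=0$, take $f=0$, so that the likelihood ratio equals one.
\end{proof}

\begin{proposition}\label{prop:limsup}
Under the hypotheses of Theorem \ref{thm:phase}, $(F(\hat w)-\inf\cE)_+\to0$ in probability.
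\end{proposition}

\begin{proof}
Let $\cE(\gamma)<\infty$, and fix $\delta>0$. Since $(\kappa,\lambda)\ne(\infty,0)$, we have $\gamma^\X(h_\gamma)<\infty$. Sample points $x^1,\dots,x^J$ from $\gamma^\X$, and set
\[
\mu^j=(1-\tau)\gamma_{x^j}+\tau\rho_{x^j},\qquad h_j=\KL(\mu^j|\rho_{x^j})\le(1-\tau)h_\gamma(x^j).
\]
By the law of large numbers, we can fix $J$, the points, and a small $\tau>0$ so that
\[
W_p\Big(\frac1J\sum_j\mu^j,\gamma^\Y\Big)\le\delta,\qquad\frac1J\sum_jh_j\le\gamma^\X(h_\gamma)+\delta .
\]
Each $h_j$ is zero or strictly less than $\kappa$. If $\lambda=\infty$, all $h_j$ vanish.

Let $G_j=\{k:W_p(\rho^k,\mu^j)\le\delta\}$ and $q_j=\PP(1\in G_j)$. Lemma \ref{lem:sanov} gives $Lq_j\to\infty$, so $|G_j|\ge Lq_j/2$ with probability tending to one. Let $w$ be the average of the uniform distributions on the sets $G_j$. By convexity,
\[
W_p(\mu_w,\gamma^\Y)\le2\delta,\qquad\Ent(w)\le\frac1J\sum_j\log(2/q_j).
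\]
If $\lambda<\infty$, Lemma \ref{lem:sanov} gives $\varepsilon\Ent(w)\le\lambda(\gamma^\X(h_\gamma)+\delta)+o(1)$. If $\lambda=\infty$, it shows that $\Ent(w)$ is bounded, so $\varepsilon\Ent(w)\to0$. Now apply \eqref{block}, and let $\delta\to0$.
\end{proof}

\subsection{Convergence of minimizers}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Choose a countable set $\mathcal G\subset C_b(\X\times\R^d)$ such that every bounded continuous function is the pointwise limit of a uniformly bounded sequence in $\mathcal G$. For $g\in\mathcal G$, the function
\[
\tilde g(x,y)=g(x,y)-\log\rho_x(e^{g(x,\cdot)})
\]
is bounded and continuous. The Donsker--Varadhan formula, $\KL(\mu|\mu')=\sup_{f\in C_b}\{\mu(f)-\log\mu'(e^f)\}$, gives
\begin{equation}\label{DV}
h_\gamma(x)=\sup_{g\in\mathcal G}\gamma_x(\tilde g(x,\cdot)),\qquad\gamma^\X(h_\gamma)=\sup_{g\in\mathcal G}\gamma(\tilde g).
\end{equation}
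In the second identity, ``$\ge$'' follows from the first. For ``$\le$'', apply the formula to $\KL(\gamma|\gamma^\X\otimes\rho)$ and use Jensen's inequality.

Put $S_k=\rho^k(\tilde g(x_k,\cdot))$, so that $\E e^{MS_k}=1$. It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely. Choose one with $\sum1/M<\infty$, along which the convergence in Proposition \ref{prop:limsup} is almost sure. By the Borel--Cantelli lemma, almost surely, for every $g\in\mathcal G$ and all large $n$,
\begin{equation}\label{partition}
\frac1L\sum_ke^{MS_k}\le M .
\end{equation}

Since $\inf\cE\le\cE(\pi\otimes\rho)<\infty$, the values $F(\hat w)$ are bounded. So the measures $\gamma^n=\sum_k\hat w_k\delta_{x_k}\otimes\rho^k$ are tight. Let $\gamma$ be the limit of any convergent subsequence, and work along that subsequence.

If $\kappa<\infty$, then \eqref{partition} gives $\max_kS_k\le\kappa+o(1)$. Hence $\gamma(\varphi\tilde g)\le\kappa\gamma^\X(\varphi)$ for every continuous $\varphi\ge0$ on $\X$. By \eqref{DV}, $h_\gamma\le\kappa$ almost everywhere.

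Next, \eqref{gibbs} and \eqref{partition} give $M\gamma^n(\tilde g)\le\Ent(\hat w)+\log M$. By \eqref{DV},
\[
\liminf\Ent(\hat w)/M\ge\gamma^\X(h_\gamma).
\]
With the lower semicontinuity of $W_p$, we obtain
\[
\cE(\gamma)\le\liminf F(\hat w)\le\limsup F(\hat w)\le\inf\cE .
\]
Thus $\gamma$ minimizes $\cE$. Since $\sOT$ is the first marginal of $\gamma^n$, both conclusions follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Suppose the condition holds. Then $M\to\infty$, and every subsequence has a further subsequence along which Theorem \ref{thm:phase} applies with $\kappa=0$ or $\lambda=\infty$. In either case $\cE$ is finite only at measures $\sigma\otimes\rho$, where it equals $W_p^p(\nu_\sigma,\nu)$. This proves consistency.

Suppose the condition fails. Along a subsequence, $\varepsilon M\le K$ and $M\le K\log L$ for some $K>0$. Let $\X=\{0,1\}$ with $\pi$ uniform, and let $\nu_n=\nu$ be the point mass at the origin. For a unit vector $\mathbf e$, set
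\[
\rho_0=\delta_{\mathbf e},\qquad\rho_1=(1-a)\nu+a\delta_{b\mathbf e},\qquad1-a=e^{-1/(8K)},\qquad ab^p=2 .
\]
Then $W_p^p(\nu_\sigma,\nu)=\sigma(\{0\})+2\sigma(\{1\})$, so the unique minimizer is concentrated on $x=0$.

On the other hand, $\rho^k=\nu$ with probability $q=\frac12e^{-M/(8K)}\ge\frac12L^{-1/8}$. With probability tending to one, at least $Lq/2$ events have this property. Comparing $\hat w$ with uniform weights on them gives
\[
\sOT(\{0\})\le F(\hat w)\le2\varepsilon\log(2/q)\le\tfrac14+o(1).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:unbalanced}
For any $\sigma$ and $\gamma$,
\[
\KL(\gamma^\X|\sigma)+\gamma^\X(h_\gamma)=\KL(\gamma|\sigma\otimes\rho)\ge\KL(\gamma^\Y|\nu_\sigma).
\]
Equality holds when $\gamma$ and $\sigma\otimes\rho$ have the same conditional law of $x$ given $y$. So for $\kappa=\infty$ and $0<\lambda<\infty$, the first marginal of any minimizer of \eqref{energy} minimizes
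\[
\sigma\mapsto\min_\mu\big\{W_p^p(\mu,\nu)+2\lambda\KL(\mu|\nu_\sigma)\big\}.
\]
\end{remark}

\section{The Likelihood Limit: Comparison of OT and RL}\label{sec:mle}

We use two properties of entropic transport costs with a continuous cost function on compact metric spaces. They apply to both $W^p_{p,\varepsilon}$ and $\mathcal S$. First, these costs are convex in each marginal, by joint convexity of $\KL$. Second, they are jointly narrowly continuous in the marginals. Indeed, moving the two coordinates of a coupling independently along short transport plans changes the integral of the cost little and does not increase the mutual information. This is the shadow construction of Eckstein and Nutz \cite{EN22}.

\begin{proof}[Proof of Theorem \ref{thm:mle}]
\emph{The limit $L\to\infty$.} Let $P=\pi\otimes\rho^{\otimes M}$, and let $P_L$ be the empirical measure of the pairs $(x_k,z_k)$. Arguing along subsequences, we may assume that $P_L\to P$ almost surely. For $\Theta\in\cP(\X\times\Y^M)$, let $\bar\Theta$ be the average of its $M$ marginals on $\Y$.

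The measure $\Theta_w=\sum_kw_k\delta_{(x_k,z_k)}$ satisfies $\bar\Theta_w=\mu_w$ and, almost surely, $\KL(\Theta_w|P_L)=\Ent(w)$. By joint lower semicontinuity of $\KL$, whenever $\Theta_w\to\Theta$,
\begin{equation}\label{fixedM}
\liminf F(w)\ge W^p_{p,\varepsilon}(\bar\Theta,\nu)+2\varepsilon\KL(\Theta|P).
\end{equation}
If $\Theta=\varphi P$ with $\varphi$ continuous and positive, the weights $w_k\propto\varphi(x_k,z_k)$ attain the right side in the limit. As in Lemma \ref{lem:sanov}, such measures approximate any $\Theta$ of finite entropy, both narrowly and in entropy. The right side of \eqref{fixedM} is strictly convex, so it has a unique minimizer $\Theta_\varepsilon$, and $\Theta_{\hat w}\to\Theta_\varepsilon$. Let $\sigma_{M,\varepsilon}$ be the first marginal of $\Theta_\varepsilon$, and let $\mu_\varepsilon=\bar\Theta_\varepsilon$.

\smallskip\noindent\emph{The limit $\varepsilon\to0$.} Suppose that $\Theta$ has first marginal $\sigma$ and that $\bar\Theta=\mu$. Let $\gamma\in\Pi(\sigma,\mu)$ be the joint law of $x$ and a uniformly chosen replicate. By the chain rule, superadditivity, and convexity of relative entropy,
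\[
\KL(\Theta|P)\ge\KL(\sigma|\pi)+M\sigma(h_\gamma),
\]
with equality if $\Theta_x=\gamma_x^{\otimes M}$. With $\mathcal L^d$ denoting Lebesgue measure on $\Y$, we also have
\[
\sigma(h_\gamma)=-\gamma(\log\rho)+\KL(\gamma|\sigma\otimes\mu)+\KL(\mu|\mathcal L^d).
\]
Hence the minimum of $\KL(\Theta|P)$ for given $\sigma$ and $\mu$ is
\[
M\big(J_M(\sigma,\mu)+\KL(\mu|\mathcal L^d)\big).
\]
The transport term in \eqref{fixedM} depends only on $\mu$. Therefore $\KL(\mu_\varepsilon|\mathcal L^d)<\infty$, and $\sigma_{M,\varepsilon}$ minimizes $J_M(\cdot,\mu_\varepsilon)$.

Now compare $\Theta_\varepsilon$ with $\pi\otimes\mu^{\otimes M}$, where $\mu$ has a bounded density. By \eqref{block}, applied with $\nu$ in place of $\nu_n$,
\[
\limsup_{\varepsilon\to0}W_p(\mu_\varepsilon,\nu)\le W_p(\mu,\nu).
\]
Such measures $\mu$ are dense, so $\mu_\varepsilon\to\nu$. It follows that $\mathcal S(\cdot,\mu_\varepsilon)\to\mathcal S(\cdot,\nu)$ uniformly. The functional $J_M(\cdot,\nu)$ is lower semicontinuous and strictly convex, so it has a unique minimizer $\sigma_M$, and $\sigma_{M,\varepsilon}\to\sigma_M$.

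\smallskip\noindent\emph{The two extreme cases.} Let $D(\sigma)=-\int\log\nu_\sigma(y)\,d\nu(y)$. For any $\sigma$, and any $\gamma$ with second marginal $\nu$, the chain rule and Gibbs' variational principle give
\begin{equation}\label{em}
\begin{split}
-\gamma(\log\rho)+\KL(\gamma|\gamma^\X\otimes\nu)+\KL(\gamma^\X|\sigma)&=-\gamma(\log\rho)+\KL(\gamma|\sigma\otimes\nu)\\
&\ge D(\sigma).
\end{split}
\end{equation}
Equality holds exactly when $\gamma(dx,dy)=\rho(x,y)\,\sigma(dx)\,\nu(dy)/\nu_\sigma(y)$. For $\sigma=\pi$, minimizing the left side over $\gamma$ amounts to minimizing $J_1(\cdot,\nu)$ over $\gamma^\X$. This proves (i).

For (ii) we argue as in \cite{RW18}. Taking $\sigma=\gamma^\X$ in \eqref{em} shows that $\mathcal S(\cdot,\nu)\ge D$. The equality case shows that $\min\mathcal S(\cdot,\nu)\le\min D$. Hence every minimizer of $\mathcal S(\cdot,\nu)$ minimizes $D$. Finally,
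\[
\mathcal S(\sigma_M,\nu)\le\mathcal S(\sigma,\nu)+M^{-1}\KL(\sigma|\pi)\qquad\text{for all }\sigma .
\]
Since $\pi$ has full support, measures with $\KL(\sigma|\pi)<\infty$ are dense. By continuity of $\mathcal S$, every limit point of $\sigma_M$ minimizes $\mathcal S(\cdot,\nu)$, and therefore maximizes the likelihood.
\end{proof}

\end{document}
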